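\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}\,}
\newcommand{\Prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotics of an empirical bridge of a nearly saturated regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many residual degrees of freedom are needed for the Gaussian limit of an empirical bridge of regression on induced order statistics.
We enlarge a fixed set of regressors by i.i.d.\ regressors that have mean zero and finite variance and are independent of the original design and of the errors.
One degree of freedom turns out to be enough, and the limit does not change.
For a model with an intercept we find a necessary and sufficient condition on i.i.d.\ errors.
Every nondegenerate error distribution satisfies it if $o(n)$ degrees of freedom remain out of $n$.
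The proofs rest on a limit theorem for the orthogonal complement of the columns of a random matrix.
It shows that the normal to a hyperplane spanned by independent vectors with i.i.d.\ centered coordinates of unit variance is asymptotically Gaussian in every direction.
Neither symmetry nor higher moments are needed.
\end{abstract}

\section{Introduction}

Limit processes for sums of regression residuals go back to MacNeill \cite{mac}, Bischoff \cite{bis} and Stute \cite{stu}.
Kovalevskii and Shatalin \cite{ks1}, \cite{ks2} studied regression on order statistics.
Kovalevskii \cite{kov} found the limit of the empirical bridge for any fixed number of concomitant regressors and built chi-square tests on it.
Several simultaneous orderings are treated in \cite{ck}.

The covariance function in \cite{kov} does not change if one adds an independent centered regressor.
The empirical bridge depends only on the direction of the residual vector, so it makes sense while one degree of freedom remains.
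How many such regressors can be added before the limit theorem fails?
We prove that it never fails.
Moreover, for a model with an intercept, the moment assumptions on the errors become unnecessary near saturation.
The Gaussian limit is then produced by the design.

Residual processes in growing dimension are studied in \cite{tgz}, \cite{hlx}, \cite{ttz}.
These papers rely on consistent estimation of the regression function.
Anatolyev \cite{ana} and Cattaneo, Jansson and Newey \cite{cjn} test coefficients when the regressors use a fraction of the sample that stays below one.
Neither approach covers a bounded number of residual degrees of freedom.

The closest result for that case belongs to random matrix theory.
Nguyen and Vu \cite{nv} studied the unit normal $v$ to $n-1$ independent vectors with i.i.d.\ sub-Gaussian coordinates.
They proved that its largest coordinate is $O(\sqrt{\log n/n})$ with high probability.
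For symmetric distributions they proved that $\sqrt n\ip vu$ is asymptotically normal for any unit vector $u$.
We obtain this order in probability, and this limit law, assuming only mean zero and unit variance.

Isotropic laws on the global scale are known under finite variance \cite{bmp}. They correspond to a number of degrees of freedom proportional to $n$.
The local laws \cite{bek} and the theorems on Gaussian eigenvectors \cite{by}, \cite{dyyy} assume high moments.
To our knowledge, the finite variance case near saturation is new.

We borrow three devices.
Deleting a row to bound a coordinate of a normal vector is used in \cite{tv}, \cite{nv}.
Reduction to a few columns followed by the central limit theorem is due to Tao and Vu \cite{tv}.
Adding the columns one at a time is Girko's method of perpendiculars, see \cite{nv2}.
The new step is to choose the order of the columns so that those with the smallest entries come last.
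This makes the second moment sufficient.

\section{Main results and corollaries}

Let $(\delta_i,\xi_i)$, $i\ge1$, be i.i.d.\ rows, with $\delta_i$ uniform on $[0,1]$ and $\xi_i\in{\bf R}^m$. The number $m$ is fixed.
We assume throughout that $G=\E\xi_1^\top\xi_1$ is finite and nondegenerate.
Sorting the first $n$ rows by $\delta_i$ gives order statistics $U=(U_1,\ldots,U_n)$ and an $n\times m$ matrix $X$ of concomitants.
Put $L(t)=\E(\xi_1;\,\delta_1\le t)$. Let $Z$ be the continuous centered Gaussian process of \cite{kov}, with covariance
\[
K(s,t)=\min(s,t)-L(s)G^{-1}L(t)^\top .
\]

Let $\zeta$ be a random variable with $\E\zeta=0$, $\E\zeta^2=1$. Its distribution $\mu$ does not depend on $n$.
The added regressors form an $n\times N$ matrix $W$ of independent copies of $\zeta$. It is independent of $(U,X)$.
Here $N=N(n)\ge0$, and we write
\[
k=n-N,\qquad \nu=k-m\ge1 .
\]
So $\nu$ is the number of residual degrees of freedom.

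For $v\in{\bf R}^n$ let $\|v\|$ be the Euclidean norm and $\|v\|_\infty=\max_i|v_i|$.
Let $S[v]$ be the broken line through the points $(j/n,\ v_1+\ldots+v_j)$, $0\le j\le n$.
Then $S[v](t)=\ip{\one_t}{v}$, where $\one_t$ has coordinates $\min(1,(nt-i+1)_+)$. We write $\one=\one_1$.

Let $\widehat\varepsilon$ be the vector of least squares residuals of a response $Y$ on $(X,W)$. Put
\[
\widehat Z_n=S[\widehat\varepsilon/\|\widehat\varepsilon\|],\qquad
Z_n^0(t)=\widehat Z_n(t)-t\widehat Z_n(1),
\]
with $0/0=0$. The process $Z_n^0$ is the empirical bridge of the enlarged model.
The sign $\Longrightarrow$ means weak convergence, in $C[0,1]$ for processes.

\medskip
{\bf Theorem 1} {\em Let $Y=X\theta+W\vartheta+\varepsilon$, where $\varepsilon_1,\ldots,\varepsilon_n$ are i.i.d.\ with a fixed nondegenerate distribution and are independent of $(U,X,W)$.
Let $\nu=\nu(n)\ge1$ be arbitrary.

1) If $\E\varepsilon_1=0$ and $\E\varepsilon_1^2=\sigma^2<\infty$, then $\widehat Z_n\Longrightarrow Z$.

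2) Let $\xi_{11}\equiv1$, and let no moments of the errors be assumed. Then $\widehat Z_n\Longrightarrow Z$ if and only if}
\begin{equation}\label{crit}
\frac{\nu}{n}\cdot\frac{\max_i(\varepsilon_i-\overline\varepsilon)^2}{\sum_i(\varepsilon_i-\overline\varepsilon)^2}\to0
\quad\mbox{\em in probability.}
\end{equation}

Condition (\ref{crit}) always holds if $\nu=o(n)$. For Cauchy errors it is equivalent to $\nu=o(n)$.

Residuals do not change if $(X,W)$ is multiplied on the right by a nondegenerate matrix.
So the observed regressors may be correlated.
For example, Theorem 1 covers an intercept with any nondegenerate normal vector of at most $n-2$ regressors, ordered by one of them.

\medskip
{\bf Corollary 1} {\em Assume the conditions of part 1, or those of part 2 with (\ref{crit}).
Then $Z_n^0\Longrightarrow Z^0$, where $Z^0(t)=Z(t)-tZ(1)$.

Fix $d\ge1$ and put ${\bf q}=(Z_n^0(j/(d+1)))_{j=1}^d$.
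Suppose that the covariance matrix of $(Z^0(j/(d+1)))_{j=1}^d$ is nondegenerate.
Let $Q$ be its plug-in estimate, with $L$ and $G$ estimated from $X$ alone.
Then ${\bf q}Q^{-1}{\bf q}^\top\Longrightarrow\chi^2_d$, even if $d>\nu$.}

\medskip
For fixed $\nu$ we can allow dependent errors and a wrong model. We also let the scale of the added regressors depend on the ordering variable.
Let $b$ be a function of bounded variation on $[0,1]$ with $\inf b>0$, normalized by $\int_0^1b^{-2}(x)\,dx=1$.
Put $D={\rm diag}(b(U_1),\ldots,b(U_n))$,
\[
G_b=\E b^{-2}(\delta_1)\xi_1^\top\xi_1,\qquad L_b(t)=\E(b^{-2}(\delta_1)\xi_1;\,\delta_1\le t),
\]
\[
K_b(s,t)=\int_0^{\min(s,t)}b^{-2}(x)\,dx-L_b(s)G_b^{-1}L_b(t)^\top .
\]

{\bf Theorem 2} {\em Let $\nu$ be fixed. Let $\widehat Z_n$ be built from the regression of $Y=X\theta+DW\vartheta+\varepsilon$ on $(X,DW)$,
where $\varepsilon$ is any random vector such that $(U,X,\varepsilon)$ is independent of $W$.
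Suppose that the residual vector of $D^{-1}\varepsilon$ on $D^{-1}X$ is nonzero with probability tending to one, and let $r$ be this vector divided by its norm.
Suppose that
\[
n^{-1/2}S[D^{-1}r](t)\to\lambda(t)
\]
in probability for every $t$, with nonrandom $\lambda$. Then
\[
\widehat Z_n\Longrightarrow\chi_\nu\lambda+Z_{b,\lambda}.
\]
Here $Z_{b,\lambda}$ is a centered Gaussian process with covariance $K_b(s,t)-\lambda(s)\lambda(t)$,
and $\chi_\nu$ is the square root of an independent $\chi^2_\nu$ variable.}

\medskip
{\bf Corollary 2} {\em Let $b\equiv1$. Let $(\delta_i,\xi_i,\eta_i)$ be i.i.d.\ and independent of $W$, $\E\eta_1^2<\infty$, and let $Y$ consist of the concomitants of $\eta_i$.
Let $e$ be the error of the best linear predictor of $\eta_1$ from $\xi_1$. Suppose that $\sigma^2=\E e^2>0$, and put $\lambda(t)=\E(e;\,\delta_1\le t)/\sigma$.

1) If $\nu$ is fixed, then $\widehat Z_n\Longrightarrow\chi_\nu\lambda+Z_{1,\lambda}$.
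If $\E(e\,|\,\delta_1)=0$, this limit is $Z$, whatever the conditional variance of $e$ is.

2) If $\nu\to\infty$, then $\widehat Z_n(t)/\sqrt\nu\to\lambda(t)$ in probability for every $t$.}

\medskip
{\bf Corollary 3} {\em In Theorem 2 let the errors be as in part 1 of Theorem 1. Then $\widehat Z_n$ converges weakly to a centered Gaussian process with covariance $K_b$.}

\medskip
For fixed $N$ the theorem of \cite{kov} gives the covariance $K$ for every $b$.
So Theorem 1 does not extend to all added regressors that are conditionally centered given the original ones.
For fixed $\nu$, heteroscedasticity of the errors does not affect the limit, but heteroscedasticity of the added regressors does.

Both theorems follow from a result on the matrix $W$ alone.
Let $P$ be the orthogonal projector onto the orthogonal complement of its columns.
A square matrix with i.i.d.\ entries from a fixed nondegenerate distribution is nonsingular with probability tending to one (Koml\'os \cite{kom}).
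So the event $\Omega=\{{\rm rank}\,P=k\}$ has probability tending to one.

\medskip
{\bf Theorem 3} {\em 1) For any $k=k(n)\ge1$ we have $\max_iP_{ii}=O_P((k+\log n)/n)$.

2) If $k\to\infty$, then $(n/k)\|Pu\|^2\to1$ in probability for any nonrandom unit vectors $u=u(n)$.

3) Let $k$ be fixed. Let the columns of the $n\times k$ matrix $V$ be a uniformly chosen orthonormal system in the range of $P$.
Let $u_1,\ldots,u_d$ be nonrandom vectors depending on $n$ whose Gram matrix tends to $\Psi$.
Then $\sqrt n\,V^\top(u_1,\ldots,u_d)$ converges weakly to a matrix with independent $N(0,\Psi)$ rows.}

\medskip
{\bf Corollary 4} {\em Let $N=n-1$, and let $v$ be a unit normal to the columns of $W$, taken with a random sign.
Then $\|v\|_\infty=O_P(\sqrt{\log n/n})$, $\sqrt n\ip vu\Longrightarrow N(0,1)$ for any nonrandom unit vectors $u=u(n)$,
and $S[v]$ converges weakly to a standard Wiener process.}

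\section{Proof of Theorem 3}

In this section $c,C$ are positive constants that depend only on $\mu$, and $n$ is large. All projectors are orthogonal.

Define $\zeta$ together with a variable $\omega$, uniform on $(0,1)$, so that $|\zeta|=\varphi(\omega)$ with nonincreasing $\varphi$. Then
\[
\gamma_n=\int_0^{(\log n)/n}\varphi^2(x)\,dx\to0 .
\]
Fix $\omega_0>0$ so small that the measure $\mu_*=\Prob(\zeta\in\cdot\,,\ \omega>\omega_0)$ is not concentrated at one point. Its support is bounded.
We call a random vector {\em spread} if its coordinates are independent and each has a distribution that is at least $\mu_*/2$ as a measure.

\medskip
{\bf Lemma 1} {\em Let $x$ be spread, $A\ne0$ be a nonnegative definite matrix, and $p$ be a unit vector. Then}
\[
\Prob(x^\top Ax<c\,\tr A)\le2\exp(-c\,\tr A/\|A\|),\qquad \E|\ip px|\ge c .
\]

{\em Proof.} Write the distribution of each coordinate as $\mu_*/2$ plus a remainder.
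Obtain $x'$ from $x$ by drawing anew, from the normalized $\mu_*$, the coordinates that came from the first component.
Then $x$ and $x'$ are conditionally i.i.d.
The coordinates of $z=x-x'$ are i.i.d., bounded and symmetric. Their distribution is nondegenerate and depends only on $\mu_*$.
By Jensen's inequality
\[
\Prob(x^\top Ax<t)^2\le\Prob(z^\top Az<4t).
\]
The Hanson--Wright inequality \cite{rv} for independent bounded centered variables states that
\[
\Prob(|z^\top Az-\E z^\top Az|>t)\le2\exp\bigl(-c\min(t^2/\tr A^2,\ t/\|A\|)\bigr).
\]
Since $\E z^\top Az=\E z_1^2\cdot\tr A$ and $\tr A^2\le\|A\|\tr A$, the first claim follows.
Next, $2\E|\ip px|\ge\E|\ip pz|$. This is at least $c$ by H\"older's inequality, because $\E\ip pz^2=\E z_1^2$ and $\E\ip pz^4\le C$. \hfill$\Box$

\medskip
{\bf Lemma 2} {\em Let $A$ be an $n\times(n-s)$ matrix with independent columns $x_j$, $s\ge1$.
Suppose that the conditional distribution of each entry, given the rest of its column, is at least $\mu_*/2$.
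Suppose that $\E\|\Pi' x_j\|^2\le2\,{\rm rank}\,\Pi'+\log n$ for every nonrandom projector $\Pi'$.
Let $\Pi$ be the projector onto the orthogonal complement of the columns. Then}
\[
\E(\max_i\Pi_{ii};\ {\rm rank}\,\Pi=s)\le C(s+\log n)/n .
\]

{\em Proof.} We may assume that $s\le n/2$. We work on the event that $A$ has full column rank, and put $\Gamma=(A^\top A)^{-1}$.
Let $q=\lceil C_1\log n\rceil$ with a large constant $C_1$. Let $\tau$ be the sum of all eigenvalues of $\Gamma$ except the $q$ largest.

Let $a_i$ be row $i$ of $A$, and let $A_{(i)}$ be $A$ without this row.
If $A_{(i)}$ has dependent columns, then the $i$th coordinate vector lies in the column span of $A$, and $\Pi_{ii}=0$. Otherwise
\[
1/\Pi_{ii}=1+a_i\Gamma_{(i)}a_i^\top,\qquad \Gamma_{(i)}=(A_{(i)}^\top A_{(i)})^{-1}\ge\Gamma .
\]
Lower the $q$ largest eigenvalues of $\Gamma_{(i)}$ to the $q$th one.
The new matrix has trace at least $\tau$, and the ratio of its trace to its norm is at least $q$.
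Given $A_{(i)}$, the row $a_i$ is spread. So by Lemma 1
\begin{equation}\label{lev}
\max_i\Pi_{ii}\le1/(c\tau)
\end{equation}
outside an event of probability $2ne^{-cq}\le1/n$.

Write $\Gamma=\Gamma'+\Gamma''$, where both terms are nonnegative definite, ${\rm rank}\,\Gamma'=q$ and $\tr\Gamma''=\tau$.
Take $M=[(n-s)/(2q)]$ disjoint sets $J$ of $2q$ column indices.
For each $J$ choose $q$ orthonormal vectors $f$ in the kernel of the block $\Gamma'_{JJ}$. They satisfy
\[
1\le(f^\top\Gamma_{JJ}f)(f^\top(\Gamma_{JJ})^{-1}f)=(f^\top\Gamma''_{JJ}f)(f^\top(\Gamma_{JJ})^{-1}f).
\]
Take square roots, sum over $f$ and $J$, and apply the Cauchy--Schwarz inequality:
\[
(Mq)^2\le\tau\sum_J\tr(\Gamma_{JJ})^{-1}.
\]
By the Schur complement formula, $\tr(\Gamma_{JJ})^{-1}=\sum_{j\in J}\|\Pi_Jx_j\|^2$.
Here $\Pi_J$ projects onto the orthogonal complement of the columns outside $J$.
It is independent of $x_j$, $j\in J$, and has rank $s+2q$ on our event. Hence
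\[
\E(1/\tau;\ {\rm rank}\,\Pi=s)\le\frac{2(2s+4q+\log n)}{Mq}\le C\,\frac{s+\log n}{n}.
\]
Together with (\ref{lev}) this proves the lemma. \hfill$\Box$

\medskip
Lemma 2 for $A=W$ gives part 1 of Theorem 3.

Now we study the effect of one column. Let $\Pi$ be a nonrandom projector of rank $s\ge1$, and let $p$ be a unit vector in its range. For a random vector $x$ put
\[
T=\ip px,\qquad F=\|\Pi x\|^2,\qquad R=T^2/F\in[0,1].
\]

{\bf Lemma 3} {\em 1) If $x$ has the product distribution $\mu^n$, then $s\E R\to1$ and $s\E R^2\to0$ as $s\to\infty$, uniformly in $n,\Pi,p$.

2) Let $x=\sigma_0(a+y)$ be spread, where $1/2\le\sigma_0^2\le2$, $a$ is nonrandom, and $y_i$ are i.i.d.\ with $\E y_i=0$, $\E y_i^2=1$, $y_i^2\le B$. Put
\[
\alpha=\|\Pi a\|^2,\qquad \Lambda=\max_i\Pi_{ii},\qquad \rho=\alpha+(1+B\Lambda)/s .
\]
Then $|\E R-1/s|+\E R^2\le C\rho/s$ and $\E R\ge c/(s+\alpha)$.}

\medskip
{\em Proof.} In both cases Lemma 1 gives, with $c\le1$,
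\begin{equation}\label{small}
\Prob(F<cs)\le2e^{-cs}.
\end{equation}

1) Split $\zeta$ into a bounded centered part and a centered part of small variance.
The first part contributes to $T$ a term with bounded fourth moment. So
\begin{equation}\label{ui}
\{\ip px^2:\ \|p\|=1,\ n\ge1\}\ \mbox{ is uniformly integrable.}
\end{equation}
Further, $F/s\to1$ in probability uniformly.
Indeed, the diagonal part of $F/s$ is an average of $x_i^2$ with weights at most $1/s$, and the rest has variance at most $2/s$.
On $\{F\ge cs\}$ we have $|sR-T^2|=T^2|s/F-1|$ with $|s/F-1|\le1/c$. On the complement $|sR-T^2|\le s$.
So $\E|sR-T^2|\to0$ by (\ref{small}) and (\ref{ui}).
Hence $s\E R\to1$, and $s\E R^2\le\E|sR-T^2|+\E T^2R\to0$.

2) We divide $x$ by $\sigma_0$. This preserves $R$ and changes only the constants in Lemma 1.
The last claim follows from $(\E|T|)^2\le\E R\cdot\E F$ and $\E F=s+\alpha$.
If $\rho>1$, the first claim follows from
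\[
\E R^2\le\E R\le(1+\alpha)/(cs)+2e^{-cs}.
\]

Let $\rho\le1$. Note that $s\rho\ge1$. Put $\Delta=F-s$. On $\{F\ge cs\}$ we use the identity
\[
R=\frac{T^2}{s}-\frac{T^2\Delta}{s^2}+\frac{T^2\Delta^2}{s^2F}.
\]
On the complement, $R$ and the first two terms on the right are at most one in absolute value. Therefore
\begin{equation}\label{exp}
|\E R-1/s|\le\frac{\alpha}{s}+\frac{|\E T^2\Delta|}{s^2}+\frac{\E T^2\Delta^2}{cs^3}+6e^{-cs}.
\end{equation}

Write $T=T_0+t_0$, where $T_0=\ip py$ and $t_0^2\le\alpha\le1$. Write $\Delta=\Delta_1+\Delta_2+\alpha$, where
\[
\Delta_1=\sum_id_i,\qquad d_i=\Pi_{ii}(y_i^2-1)+2(\Pi a)_iy_i,\qquad \Delta_2=\sum_{i\ne j}\Pi_{ij}y_iy_j .
\]
We have $p_i^2\le\Lambda$, $(\Pi a)_i^2\le\Lambda\alpha$ and $\E y_i^4\le B$. So
\[
|d_i|\le2B\Lambda+\alpha\le2s\rho,\qquad \E\Delta_1^2\le2B\Lambda s+8\alpha,\qquad \E\Delta_2^2\le2s .
\]
In particular, $\E\Delta^2\le Cs^2\rho$. Next,
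\[
\E T_0^2\Delta=\sum_ip_i^2\,\E y_i^2d_i+2\Bigl(1-\sum_ip_i^2\Pi_{ii}\Bigr)+\alpha,
\]
and $|\E(T^2-T_0^2)\Delta|\le3(\alpha\E\Delta^2)^{1/2}$. Thus $|\E T^2\Delta|\le Cs\rho$.

For independent centered pairs $(f_i,g_i)$, expansion of the product gives
\begin{equation}\label{pair}
\E\Bigl(\sum f_i\Bigr)^2\Bigl(\sum g_i\Bigr)^2\le\sum\E f_i^2g_i^2+3\sum\E f_i^2\sum\E g_i^2 .
\end{equation}
Hence $\E T_0^2\Delta_1^2\le4s^2\rho^2+3\E\Delta_1^2\le Cs^2\rho$.

The sum $\Delta_2$ is four times the average of
\[
H_I=\sum_{i\in I}y_i\sum_{j\notin I}\Pi_{ij}y_j
\]
over all subsets $I$ of $\{1,\ldots,n\}$. The inner sum has second moment at most $\Pi_{ii}$.
Conditioning on $y_j$, $j\notin I$, and using (\ref{pair}), we get
\[
\E\Bigl(\sum_{i\in I}p_iy_i\Bigr)^2H_I^2\le B\Lambda+3s .
\]
By symmetry the same bound holds for the sum of $p_iy_i$ over $i\notin I$.
So $\E T_0^2\Delta_2^2\le64(B\Lambda+3s)$, and altogether $\E T^2\Delta^2\le Cs^2\rho$.

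Now (\ref{exp}) gives the bound for $\E R$.
Finally, $\E T_0^4\le B\Lambda+3$ by (\ref{pair}), so $\E R^2\le\E T^4/(cs)^2+2e^{-cs}\le C\rho/s$. \hfill$\Box$

\medskip
{\em Proof of part 2.} We first choose the order of the columns.
Fix an integer $l_0\ge3$ and put $l_1=[\frac14\log(n/k)]$.
For $l_0\le l\le l_1$ let $\mu_l$ be the distribution of $\zeta$ given $\omega>l/n$. Then
\[
\mu_l^n\le(1-l/n)^{-n}\mu^n\le2e^l\mu^n .
\]
So we can write $\mu^n$ as a mixture
\[
\mu^n=w_0\pi_0+\sum_{l=l_0}^{l_1}e^{-2l}\mu_l^n,
\]
where $\pi_0$ is a probability measure and
\begin{equation}\label{dens}
|d\pi_0/d\mu^n-1|\le4e^{-l_0}<1/5 .
\end{equation}
If $l_1<l_0$, the sum is empty.

We generate each column of $W$ by drawing its label from $\{0,l_0,\ldots,l_1\}$ and then drawing from the corresponding component.
We arrange the columns by increasing labels, breaking ties by index. This does not change $P$.
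Given the labels, the columns are independent.

Let $m_l$ and $\sigma_l^2$ be the mean and variance of $\mu_l$.
Since $\E\zeta=0$, the Cauchy--Schwarz inequality gives $nm_l^2\le4l\gamma_n\le\log n$. Also $1/2\le\sigma_l^2\le2$.
So a column with label $l\ge l_0$ satisfies part 2 of Lemma 3 with
\[
a=m_l\one/\sigma_l,\qquad B=8\varphi^2(l/n).
\]
By these bounds and (\ref{dens}), columns with any labels satisfy the assumptions of Lemma 2.

For $s=n,n-1,\ldots,k$ let $P_s$ project onto the orthogonal complement of the first $n-s$ columns in the new order.
On $\Omega$ it has rank $s$. Let ${\bf E}_s$ be the expectation given the labels and these columns.
Step $s$ adds the next column $x$, and
\[
P_{s-1}=P_s-P_sxx^\top P_s/\|P_sx\|^2 .
\]
Hence
\begin{equation}\label{prod}
\|Pu\|^2=\prod_{s=k+1}^n(1-R_s).
\end{equation}
Here $R_s$ is the ratio $R$ for $\Pi=P_s$ and $p=P_su/\|P_su\|$. If $P_su=0$, we take any unit $p$ in the range of $P_s$.

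Suppose that $l_1\ge l_0$. Let $s_l$ be $k$ plus the number of labels that are at least $l$, and put $s_{l_1+1}=k$.
Label $l$ is used at the steps $s_{l+1}<s\le s_l$.
We have $N\ge n/2$ and $ne^{-2l}\ge\sqrt{nk}\ge\max(k,\sqrt n)$.
By Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{lab}
ne^{-2l}/4\le s_l\le4ne^{-2l},\qquad l_0\le l\le l_1 .
\end{equation}
Below we work on the intersection $\Omega'$ of $\Omega$ and (\ref{lab}). If $l_1<l_0$, we put $\Omega'=\Omega$.

In both cases the steps with label $0$ have $s\ge ne^{-4l_0}$, and the sum of $1/s$ over them is at most $4l_0$.
Part 1 of Lemma 3 and (\ref{dens}) give, for sums over these steps,
\begin{equation}\label{zero}
\sum|{\bf E}_sR_s-1/s|\le16l_0e^{-l_0}+o(1),\qquad \sum{\bf E}_sR_s^2=o(1).
\end{equation}

For the other steps we prove that
\begin{equation}\label{rest}
\sum\frac{\rho_s}{s}=\sum\frac1{s^2}+\sum\frac{B_s\Lambda_s}{s^2}+\sum\frac{\alpha_s}{s}\to0
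\end{equation}
in probability. The subscript $s$ marks the quantities of Lemma 3 at step $s$.
The first sum on the right is at most $1/k$.

Consider the second sum. We have
\[
\sum_{s_{l+1}<s\le s_l}\frac{s+\log n}{s^2}\le\log\frac{s_l}{s_{l+1}}+\frac{\log n}{s_{l+1}} .
\]
For $l<l_1$ this is at most $C$ by (\ref{lab}). For $l=l_1$ it is at most $Cl_1$, since $(\log n)/k\le1+\log(n/k)$.
We apply Lemma 2 given the labels. As $\varphi$ is nonincreasing,
\[
\E\Bigl(\sum\frac{B_s\Lambda_s}{s^2};\,\Omega'\Bigr)
\le\frac Cn\Bigl(\sum_{l=l_0}^{l_1-1}\varphi^2(l/n)+l_1\varphi^2(l_1/n)\Bigr)\le C\gamma_n .
\]

Consider the third sum. At steps $s>s_{l_1}$ with nonzero labels we have $\alpha_s\le2\log n\le s$.
So Lemma 3 and (\ref{dens}) give ${\bf E}_sR_s\ge c/s$ at all steps $s>s_{l_1}$, whenever $P_s$ has rank $s$.
This holds for any initial vector. We take the vector $\one/\sqrt n$ and obtain from the product formula
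\[
\E(\|P_{s_l}\one\|^2/n;\,\Omega')\le Ce^{-2cl}.
\]
At steps with label $l$ we have $\alpha_s\le8l\gamma_n\|P_{s_l}\one\|^2/n$, and the sum of $1/s$ over them is at most $Cl$. Hence
\[
\E\Bigl(\sum\frac{\alpha_s}{s};\,\Omega'\Bigr)\le C\gamma_n\sum_{l\ge1}l^2e^{-2cl}\le C\gamma_n .
\]
This proves (\ref{rest}).

Now we sum over all steps. By (\ref{zero}), (\ref{rest}) and Lemma 3, $\sum{\bf E}_sR_s^2\to0$ in probability.
Stop just before this predictable sum exceeds a small level, and apply the inequalities of Markov and Chebyshev.
This shows that $\sum R_s^2$ and the martingale $\sum(R_s-{\bf E}_sR_s)$ tend to zero in probability.
Also $\sum_{s=k+1}^n1/s=\log(n/k)+O(1/k)$. Taking logarithms in (\ref{prod}), we get
\[
\bigl|\log\bigl((n/k)\|Pu\|^2\bigr)\bigr|\le16l_0e^{-l_0}+o_P(1).
\]
The distribution of the left side does not depend on $l_0$, and $l_0$ is arbitrary. Part 2 follows.

\medskip
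By polarization and conditioning, for $k\to\infty$,
\begin{equation}\label{iso}
(n/k)\ip{Pu}{u'}-\ip u{u'}\to0\quad\mbox{in probability}
\end{equation}
for any pair of random vectors that is independent of $W$ and has norms $O_P(1)$.

\medskip
{\em Proof of part 3.} We return to the original order of the columns. Fix $s>k$.
Let the $n\times s$ matrix $O$ be an orthonormal basis of the orthogonal complement of the first $n-s$ columns, chosen as a function of them.
By part 1 the largest norm of a row of $O$ tends to zero in probability.

Let $x_j$ be the other $s-k$ columns.
By Lindeberg's theorem the conditional distribution of the vectors $O^\top x_j$ given $O$ tends in probability to that of independent standard normal vectors in ${\bf R}^s$.
We have $V=O\Theta$, where $\Theta$ is a uniformly chosen orthonormal basis of their orthogonal complement.
So the conditional distribution of $\Theta$ tends to the uniform distribution on $s\times k$ matrices with orthonormal columns.

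Let now $s=s(n)\to\infty$ slowly enough.
Then we can couple $\Theta$ with a uniform matrix $\Theta'$, independent of $O$, so that $\sqrt s\,\|\Theta-\Theta'\|\to0$ in probability.
Put $u_j'=\sqrt{n/s}\,O^\top u_j$. By (\ref{iso}), applied to the first $n-s$ columns, the Gram matrix of these vectors tends to $\Psi$.
Write $\sqrt s\,\Theta'=g(g^\top g/s)^{-1/2}$ with a standard normal $s\times k$ matrix $g$ independent of $O$. Then
\[
\sqrt n\,V^\top u_j=\sqrt s\,\Theta^\top u_j'=g^\top u_j'+o_P(1).
\]
Theorem 3 is proved.

By conditioning, part 3 also holds for random vectors that are jointly independent of $V$, if their Gram matrix tends to $\Psi$ in probability.

\section{Proof of Theorem 2}

We need two facts on exchangeable random vectors.
If $w$ is exchangeable and has zero sum, then $\E ww^\top$ is a multiple of $I-\one\one^\top/n$. So for $f$ independent of $w$
\begin{equation}\label{exch}
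\E(\ip fw^2\,|\,f)\le\|f\|^2\,\E\|w\|^2/(n-1).
\end{equation}
If, in addition, $\|w\|\to1$ and $\|w\|_\infty\to0$ in probability, then $S[w]$ converges weakly to a Brownian bridge \cite[Theorem 24.2]{bil}.
Subtracting the mean, we get the following statement.

\medskip
(T) {\em If $v$ is an exchangeable unit vector, $\|v\|_\infty\to0$ in probability and $\ip\one v=O_P(1)$, then the sequence $S[v]$ is tight.}

\medskip
Let $V$ be as in Theorem 3, chosen independently of $(U,X,\varepsilon)$. Its rows are exchangeable.
By parts 1 and 3 of Theorem 3, each column $v$ of $V$ satisfies (T). For $k=1$ these facts give Corollary 4.

The function $1/b$ has bounded variation.
By Abel summation the modulus of continuity of $S[D^{-1}v]$ is at most a constant times that of $S[v]$.
So the ${\bf R}^k$-valued processes $\Phi_n(t)=V^\top D^{-1}\one_t$ are tight.

Put $\Xi_n=V^\top D^{-1}X$ and $g_n=\sqrt n\,V^\top r$.
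By the law of large numbers and the convergence $U_{[nt]}\to t$,
\[
\frac{X^\top D^{-2}X}{n}\to G_b,\qquad
\frac{\one_t^\top D^{-2}X}{n}\to L_b(t),\qquad
\frac{\one_s^\top D^{-2}\one_t}{n}\to\int_0^{\min(s,t)}b^{-2}(x)\,dx .
\]
Also $r$ is orthogonal to the columns of $D^{-1}X$.
Apply part 3 of Theorem 3 to $r$, to the vectors $n^{-1/2}D^{-1}\one_t$ and to the columns of $n^{-1/2}D^{-1}X$.
We obtain $(\Xi_n,g_n,\Phi_n)\Longrightarrow(\Xi,g,\Phi)$, where
\[
\Phi(t)=\Xi G_b^{-1}L_b(t)^\top+g\lambda(t)+\Phi^*(t).
\]
Here $\Xi$, $g$, $\Phi^*$ are independent. The rows of $\Xi$ are independent $N(0,G_b)$ vectors, $g$ is standard normal in ${\bf R}^k$,
and the coordinates of $\Phi^*$ are independent copies of $Z_{b,\lambda}$.

Let $v=V\beta$ with a nonrandom unit vector $\beta\in{\bf R}^k$.
Apply (\ref{exch}) to $w_i=v_i^2-1/n$ and $f_i=b^{-2}(U_i)$.
Since $\|w\|^2\le\|v\|_\infty^2$, we get $v^\top D^{-2}v\to1$ in probability.
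So $V^\top D^{-2}V\to I$ in probability.

On $\Omega$, the vectors orthogonal to the columns of $(X,DW)$ are exactly $D^{-1}V\beta$ with $\beta^\top\Xi_n=0$.
The inner product of such a vector with $\varepsilon$ equals $\beta^\top g_n$ times a positive factor that does not depend on $\beta$.
Among these vectors of unit norm, $\widehat\varepsilon/\|\widehat\varepsilon\|$ maximizes this inner product.
So $\widehat Z_n=\beta_n^\top\Phi_n$, where $\beta_n$ maximizes $\beta^\top g_n$ under the constraints
\[
\beta^\top\Xi_n=0,\qquad \beta^\top V^\top D^{-2}V\beta=1 .
\]

Let $\Pi$ be the projector in ${\bf R}^k$ onto the orthogonal complement of the columns of $\Xi$.
Almost surely it has rank $\nu$, and $\Pi g\ne0$.
Near such points the maximizer is unique and continuous in the data. Its limiting value is $\beta=\Pi g/\|\Pi g\|$. Therefore
\[
\widehat Z_n\Longrightarrow\beta^\top\Phi=\|\Pi g\|\,\lambda+\beta^\top\Phi^* .
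\]
Here $\|\Pi g\|^2$ has the $\chi^2_\nu$ distribution. Given $(\Xi,g)$, the last term is distributed as $Z_{b,\lambda}$.
Theorem 2 is proved.

In Corollary 3, $\|D^{-1}\varepsilon\|$ is of order $\sqrt n$, and $\ip f{D^{-1}\varepsilon}=O_P(1)$ for any unit vector $f$ determined by $(U,X)$.
So $\lambda=0$, and the corollary follows.

\section{Proof of Theorem 1}

In part 1 put $u=\varepsilon/\|\varepsilon\|$. In part 2 put $u=(\varepsilon-\overline\varepsilon\one)/\|\varepsilon-\overline\varepsilon\one\|$.
We disregard the events on which a denominator vanishes. They are invariant under permutations of the rows, and their probabilities tend to zero.
In both parts $\widehat\varepsilon$ is a positive multiple of the residual vector of $u$.
For unit vectors $f$ independent of $\varepsilon$,
\begin{equation}\label{orth}
\ip fu=O_P(n^{-1/2}).
\end{equation}
This follows from Chebyshev's inequality in part 1 and from (\ref{exch}) in part 2.

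Passing to subsequences, we may assume that $\nu$ is fixed or tends to infinity.
Let $\nu$ be fixed. Then (\ref{crit}) holds.
By (\ref{orth}), Theorem 2 applies with $b\equiv1$ and $\lambda=0$. So $\widehat Z_n\Longrightarrow Z$.

From now on $\nu\to\infty$, so $k/\nu\to1$.

\medskip
{\bf Lemma 4} {\em Let $k\to\infty$, and let $w$ be a random unit vector independent of $W$.
Then $\|Pw\|_\infty/\|Pw\|\to0$ in probability if and only if $\sqrt{k/n}\,\|w\|_\infty\to0$ in probability.}

\medskip
{\em Proof.} We may assume that $k/n\to\kappa$.
If $\kappa=0$, both statements hold, since $|(Pw)_i|\le\sqrt{P_{ii}}\,\|Pw\|$ and part 1 of Theorem 3 applies.

Let $\kappa>0$. Then $\|Pw\|^2\to\kappa$.
For the index $i$ of the largest $|w_i|$, (\ref{iso}) gives $(Pw)_i=\kappa w_i+o_P(1)$. This proves necessity.

For sufficiency we may assume that $N\ge1$. We use a theorem of Tikhomirov \cite{tik}.
Consider a matrix with $n$ rows and i.i.d.\ entries from a fixed nondegenerate distribution, with the ratio of columns to rows bounded by a constant below one.
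Its least singular value exceeds $c\sqrt n$ with probability at least $1-e^{-cn}$, for large $n$ and some $c>0$.

Let $W_i$ be row $i$ of $W$. Let $\beta_{(i)}$ be the least squares coefficients of $w$ on $W$ with row $i$ deleted.
By this theorem, $\max_i\|\beta_{(i)}\|\le C/\sqrt n$ with probability tending to one, where $C$ may depend on $\kappa$.
The deletion formula for least squares gives
\[
(Pw)_i=P_{ii}(w_i-W_i\beta_{(i)}).
\]
The row $W_i$ is independent of $\beta_{(i)}$. So by (\ref{ui}), for any $h>0$,
\[
\Prob(|W_i\beta_{(i)}|>h,\ \|\beta_{(i)}\|\le C/\sqrt n)=o(1/n)
\]
uniformly in $i$. Hence $\|Pw\|_\infty\le\|w\|_\infty+o_P(1)$. \hfill$\Box$

\medskip
Put $v=Pu/\|Pu\|$ and $\Sigma_n=\ip\one v=\ip{P\one}{u}/\|Pu\|$.
The vector $v$ is exchangeable and independent of $(U,X)$.
By (\ref{iso}), in probability,
\begin{equation}\label{lln}
\frac nk\|Pu\|^2\to1,\quad \frac{\|P\one\|^2}{k}\to1,\quad \frac{X^\top PX}{k}\to G,\quad \frac{\one_t^\top PX}{k}\to L(t).
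\end{equation}
So $\Sigma_n=O_P(1)$ by (\ref{orth}). Then (\ref{exch}) for $v-\Sigma_n\one/n$ gives $X^\top v=O_P(1)$.

The vector $\widehat\varepsilon$ is a positive multiple of
\[
v-PX(X^\top PX)^{-1}X^\top v .
\]
The second term has squared norm $O_P(1/k)$. Hence $\bigl\|\widehat\varepsilon/\|\widehat\varepsilon\|-v\bigr\|\to0$ in probability, and
\begin{equation}\label{rep}
\widehat Z_n(t)=(1+o_P(1))\Bigl(S[v](t)-\frac{\one_t^\top PX}{k}\Bigl(\frac{X^\top PX}{k}\Bigr)^{-1}X^\top v\Bigr),
\end{equation}
where the first factor does not depend on $t$.

Suppose that $\widehat Z_n\Longrightarrow Z$ in part 2.
Then the largest increment of $\widehat Z_n$ between adjacent nodes tends to zero in probability.
So $\|v\|_\infty\to0$, and Lemma 4 gives (\ref{crit}).

Conversely, assume (\ref{crit}) in part 2. In part 1 the finite variance gives $\|u\|_\infty\to0$.
In both cases $\|v\|_\infty\to0$ by Lemma 4. So $S[v]$ is tight by (T).

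We show that the last convergence in (\ref{lln}) is uniform in $t$.
Let $g$ be a standard normal vector independent of $W$.
The tightness just proved, for the errors $g$, shows that $k^{-1/2}S[Pg]$ is tight.
Given $W$, choose $t,t'$ that attain
\[
M_n(h)=\max_{|t-t'|\le h}k^{-1/2}\|P(\one_t-\one_{t'})\| .
\]
The increment of $k^{-1/2}S[Pg]$ between these points is conditionally normal with standard deviation $M_n(h)$.
Its absolute value is at least $M_n(h)$ with conditional probability above $0.3$. Hence
\[
\lim_{h\to0}\limsup_{n\to\infty}\Prob(M_n(h)>a)=0\quad\mbox{for all }a>0 .
\]
Since $\|PX\|=O_P(\sqrt k)$, the processes $\one_t^\top PX/k$ are asymptotically equicontinuous. This gives the uniformity.

Now (\ref{rep}) shows that $\widehat Z_n$ is tight and that, uniformly in $t$,
\[
\widehat Z_n(t)=\ip{f_t}{v}+o_P(1),\qquad f_t=\one_t-XG^{-1}L(t)^\top .
\]
Let $\overline f_t$ be the mean of the coordinates of $f_t$.
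Almost surely $\ip{f_s}{f_t}/n\to K(s,t)$ and $\overline f_t\to K(1,t)$. We write
\begin{equation}\label{split}
\ip{f_t}{v}=\overline f_t\,\Sigma_n+\ip{f_t-\overline f_t\one}{v-\Sigma_n\one/n}.
\end{equation}

We use the following case of H\'ajek's combinatorial central limit theorem \cite{haj}.
Let nonrandom $f,w\in{\bf R}^n$ have zero sums, $\|f\|^2/n\to\tau^2$, $\|w\|\to1$, $\|w\|_\infty\to0$.
Let the empirical distributions of $f_i^2$ be uniformly integrable.
Then $\sum_if_iw_{\pi(i)}\Longrightarrow N(0,\tau^2)$ for a uniform random permutation $\pi$.

Condition on $X$ and on the unordered collection of coordinates of $v$. This fixes $\Sigma_n$ and leaves a uniform permutation.
Uniform integrability holds almost surely for linear combinations of the vectors $f_t-\overline f_t\one$, because $G$ is finite.
So the finite-dimensional distributions of the last term in (\ref{split}) are asymptotically centered normal with covariance
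\[
K(s,t)-K(1,s)K(1,t),
\]
and this term is asymptotically independent of $\Sigma_n$.

In part 2 the vector $L(1)$ is the first row of $G$, and the first coordinate of $L(t)$ is $t$.
So $K(1,t)=0$. The first term in (\ref{split}) vanishes in the limit, and the covariance is $K$.

In part 1, (\ref{lln}) gives
\[
\Sigma_n=(1+o_P(1))\frac{\ip{P\one}{\varepsilon}}{\sigma\|P\one\|}.
\]
By Lemma 4 the weights $(P\one)_i/\|P\one\|$ are uniformly small. They are independent of $\varepsilon$.
So $\Sigma_n\Longrightarrow N(0,1)$ by Lindeberg's theorem, and the covariance is again $K$.
Theorem 1 is proved.

Corollary 1 follows by the continuous mapping theorem, since $Q$ is consistent.

In Corollary 2 let $\varepsilon$ consist of the concomitants of the prediction errors. Then
\[
X^\top\varepsilon/n\to0,\qquad \|\varepsilon\|^2/n\to\sigma^2,\qquad \ip{\one_t}{\varepsilon}/n\to\sigma\lambda(t).
\]
So Theorem 2 gives its first part.
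For its second part apply (\ref{iso}) to $\widehat\varepsilon=P\varepsilon-PX(X^\top PX)^{-1}X^\top P\varepsilon$.
We get $\|\widehat\varepsilon\|^2/k\to\sigma^2$ and $\ip{\one_t}{\widehat\varepsilon}/k\to\sigma\lambda(t)$ in probability, as required.

\end{document}
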